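\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for Linear Unknown Input Multi-Observers under Sparse Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exponential convergence theorems of Yang, Murguia, Kuijper, and Ne\v{s}i\'{c} for unknown input multi-observer estimators. The setting is theirs: a noise-free discrete-time linear plant, arbitrarily large attacks on a fixed set of at most $q_1$ actuators and $q_2$ sensors, and a bank of stable observers with a common initial estimate, one for each way of discarding that many, or twice that many, actuators and sensors. The proof consists of one identity and one chain of two inequalities. The theorem for complete observers, which allows every actuator to be attacked, follows by renaming the input. The constants depend on the bank only, and an example shows that the factor three in the bound cannot be lowered in general.
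\end{abstract}

\section{Introduction}

When a plant is operated over a network, an intruder may alter both the commands that reach the actuators and the readings that leave the sensors. The injected signals need not be small, and the operator does not know where they enter. State estimation must then rely on redundancy.

For linear systems, Fawzi, Tabuada, and Diggavi \cite{FTD} treat this as a problem of error correction. Chong, Wakaiki, and Hespanha \cite{CWH} introduce a multi-observer for $q$ attacked sensors: each observer that discards $q$ sensors is compared with those that discard $q$ more, and the one with the smallest worst disagreement is selected. Yang, Murguia, Kuijper, and Ne\v{s}i\'{c} \cite{YMKN} carry this rule over to joint actuator and sensor attacks by means of Unknown Input Observers (UIOs). Their main results, \cite[Theorems 1 and 2]{YMKN}, give exponential convergence for banks of complete and of partial UIOs, respectively. Nonlinear versions are proved in \cite{YMKN2,CSH} for sensor attacks and in \cite{YMLNH} for joint attacks. The same rule is used for Byzantine optimization in \cite[Theorem 2]{LGV}.

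The proofs in \cite{YMKN,YMKN2,CSH,YMLNH} share one pattern. They bound the errors of an attack-free observer and of the observers it is compared with, and deduce a bound on its disagreement. They then find an attack-free partner for the selected observer, bound the error of that partner, and merge the resulting gains and rates. For joint attacks, \cite{YMKN,YMLNH} use three counting lemmas and carry out the argument twice. The most compact version for observers that we know is \cite[Appendix B]{CSH}. It covers sensors only, and it is still the proof invoked in the recent work \cite{GC}.

In this note we remove most of these steps for the theorems of \cite{YMKN}. We label each observer by the single set of actuators and sensors that it \emph{discards}. An observer is then attack-free as soon as its label contains the attacked set, and the required partner comes from a union of two labels. Next, we do not estimate the attack-free observers one at a time. Each of them equals the true state plus a known matrix power applied to the initial error, so the disagreement between them can be written down exactly. A single decay bound, used once at the end, finishes the proof. Finally, complete UIOs turn out to need no proof of their own.

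The result is a reduction of the known argument, and several of its ingredients are inherited. Comparing the selected observer with an attack-free one through a shared partner is the idea of \cite{CWH}, also used in \cite{YMKN,YMKN2,CSH,YMLNH,LGV}. Taking the union of two possible attack sets is the usual source of the number $2q$ in this subject \cite{FTD,CWH}. Viewing the observer state as tracking a linear image of the plant state goes back to Luenberger \cite{Lue}. None of these works is needed to check the proof. The isolation and control schemes of \cite{YMKN} are not treated here.

Section II fixes the notation. Section III contains the estimator, the proof, and the example. Section IV concludes.

\section{Preliminaries}
\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $v^+(k)=v(k+1)$. A square matrix $N$ is Schur if its eigenvalues lie in the open unit disc. In that case $\|N^k\|\le c\lambda^k$ for some $c>0$, some $\lambda\in(0,1)$, and all $k\ge0$.

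A \emph{channel} is an actuator or a sensor. For a set $J$ of channels, $B_J$ consists of the columns of the input matrix $B$ that belong to actuators in $J$. The matrix $C_J$ and the vector $y_J$ are obtained from the output matrix $C$ and the output $y$ by \emph{deleting} the rows of the sensors in $J$. Numbered items of \cite{YMKN} refer to its arXiv version.

\section{Estimation}

The attacked plant is
\begin{equation}\label{plant}
x^+=Ax+B(u+a_u),\qquad y=Cx+a_y,
\end{equation}
where $x\in\mathbb{R}^n$, the input $u\in\mathbb{R}^{n_u}$ and the output $y\in\mathbb{R}^{n_y}$ are known, and the attacks $a_u$ and $a_y$ are unknown and possibly unbounded.

\subsection{Partial Unknown Input Observers}

Fix integers $q_1,q_2\ge0$ with $2q_1\le n_u$ and $2q_2<n_y$.

\begin{assumption}\label{as:attack}
There is a fixed, unknown set $W$ of at most $q_1$ actuators and at most $q_2$ sensors such that, for all $k\ge0$, the entries of $a_u(k)$ and $a_y(k)$ vanish on every channel outside $W$.
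\end{assumption}

Let $\mathcal{J}$ be the family of sets made of exactly $q_1$ actuators and $q_2$ sensors. Let $\mathcal{S}$ be the family of sets made of exactly $2q_1$ actuators and $2q_2$ sensors. For each $J\in\mathcal{J}\cup\mathcal{S}$, the bank contains an observer
\begin{equation}\label{obs}
z_J^+=N_Jz_J+T_JBu+L_Jy_J,\qquad \hat{x}_J=z_J+E_Jy_J.
\end{equation}
As in \cite{YMKN}, all observers start from one arbitrary estimate $\hat{x}_0$; that is, $z_J(0)=\hat{x}_0-E_Jy_J(0)$. Put $P_J:=I-E_JC_J$.

\begin{assumption}\label{as:uio}
For each $J\in\mathcal{J}\cup\mathcal{S}$, the matrix $N_J$ is Schur and
\begin{equation}\label{design}
\begin{gathered}
P_JA=N_JP_J+L_JC_J,\\
P_JB=T_JB,\qquad P_JB_J=0.
\end{gathered}
\end{equation}
\end{assumption}

The block diagonal matrix formed from all the $N_J$ is then Schur, so one pair $c>0$, $\lambda\in(0,1)$ serves the whole bank:
\begin{equation}\label{decay}
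\|N_J^k\|\le c\lambda^k\quad\text{for all } J\in\mathcal{J}\cup\mathcal{S},\ k\ge0.
\end{equation}

The estimator of \cite{YMKN} computes the worst disagreement of each $J\in\mathcal{J}$ and selects a smallest one:
\begin{align}
\pi_J(k)&:=\max_{S\in\mathcal{S},\,S\supseteq J}|\hat{x}_J(k)-\hat{x}_S(k)|,\label{score}\\
\sigma(k)&\in\argmin_{J\in\mathcal{J}}\pi_J(k),\qquad \hat{x}(k):=\hat{x}_{\sigma(k)}(k).\label{select}
\end{align}
Ties may be broken in any way. The estimation error is $e:=\hat{x}-x$, so $e(0)=\hat{x}_0-x(0)$.

\begin{theorem}\label{thm}
Under Assumptions \ref{as:attack} and \ref{as:uio}, the estimator \eqref{obs}, \eqref{score}, \eqref{select} for the plant \eqref{plant} satisfies
\begin{equation}\label{bound}
|e(k)|\le 3c\lambda^k|e(0)|
\end{equation}
for all $k\ge0$, all $x(0)$ and $\hat{x}_0$, and all inputs $u$, with $c$ and $\lambda$ as in \eqref{decay}.
\end{theorem}

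\noindent\emph{\textbf{Proof:}}
Enlarging $W$ if necessary, we may take $W\in\mathcal{J}$. Let $J\in\mathcal{J}\cup\mathcal{S}$ contain $W$. Then $y_J=C_Jx$, and $Ba_u$ lies in the range of $B_J$, so \eqref{design} gives
\[
(P_Jx)^+=P_JAx+P_JBu=N_J(P_Jx)+T_JBu+L_Jy_J.
\]
Thus $P_Jx$ obeys the same recursion as $z_J$, and their difference $z_J-P_Jx=\hat{x}_J-x$ is multiplied by $N_J$ at each step:
\begin{equation}\label{clean}
\hat{x}_J(k)=x(k)+N_J^ke(0)\quad\text{whenever } J\supseteq W.
\end{equation}

Fix $k$ and write $\sigma=\sigma(k)$. The set $\sigma\cup W$ has at most $2q_1$ actuators and $2q_2$ sensors, so it lies in some $S\in\mathcal{S}$. By \eqref{clean}, \eqref{score}, \eqref{select}, and \eqref{clean} again,
\begin{equation}\label{chain}
\begin{split}
|e(k)-N_S^ke(0)|&=|\hat{x}_\sigma(k)-\hat{x}_S(k)|\\
&\le\pi_\sigma(k)\le\pi_W(k)\\
&=|N_W^ke(0)-N_R^ke(0)|,
\end{split}
\end{equation}
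where $R\supseteq W$ attains the maximum that defines $\pi_W(k)$. By \eqref{decay}, each of $N_S^ke(0)$, $N_W^ke(0)$, and $N_R^ke(0)$ has norm at most $c\lambda^k|e(0)|$, which gives \eqref{bound}.\hfill$\blacksquare$

\begin{remark}
Theorem \ref{thm} contains \cite[Theorem 2]{YMKN}, with $\bar{c}=3c$ and $\bar{\lambda}=\lambda$. The pair $(J_u,J_s)$ used there corresponds to the set $J$ of actuators in $J_u$ and sensors outside $J_s$. The two conditions $S_u\supset J_u$ and $S_s\subset J_s$ become $S\supseteq J$, so \eqref{score}--\eqref{select} is the estimator (26)--(28) of that paper. Its Assumptions 1 and 3 imply Assumption \ref{as:attack}, and its condition $(c_4)$ contains Assumption \ref{as:uio}. Its remaining hypotheses are not needed.
\end{remark}

\begin{remark}
The constants in \eqref{decay} are chosen before the attack, so they depend neither on $W$ nor on the selected observers. Those written in \cite{YMKN} involve the partner of $\sigma(k)$ and need one more maximization to be independent of $k$. The chain \eqref{chain} also says more than \eqref{bound}. It shows that $e(k)$ differs from the error of an attack-free observer by no more than the mismatch between two attack-free observers. In particular, if all the $N_J$ equal one matrix $N$, then $e(k)=N^ke(0)$ for every attack allowed by Assumption \ref{as:attack}.
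\end{remark}

\subsection{Complete Unknown Input Observers}

Fix an integer $q\ge0$ with $2q<n_y$, and let $J$ range over the sets of $q$ or $2q$ sensors. A complete UIO is an observer \eqref{obs} with $N_J$ Schur and
\begin{equation}\label{complete}
T_J=0,\quad P_JB=0,\quad P_JA=N_JP_J+L_JC_J.
\end{equation}
These are the observers of \cite[Theorem 1]{YMKN}. Conditions $(c_1)$ and $(c_2)$ of that theorem serve only to make them exist. Indeed, $(c_1)$ says that $C_JB$ has full column rank, so $E_J$ can be chosen with $P_JB=0$. Condition $(c_2)$ says that $(C_J,P_JA)$ is detectable, so $N_J:=P_JA-K_JC_J$ is Schur for some $K_J$. Then $L_J:=K_J+N_JE_J$ satisfies \eqref{complete}.

\begin{corollary}\label{cor}
Let $a_y$ vanish outside a fixed set of at most $q$ sensors, and let $a_u$ be arbitrary. For a bank of complete UIOs with a common initial estimate, the estimator \eqref{score}--\eqref{select} with $(q_1,q_2)=(0,q)$ satisfies \eqref{bound}.
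\end{corollary}

\noindent\emph{\textbf{Proof:}}
Replace the pair $(u,a_u)$ by $(u+a_u,0)$. This changes neither the plant trajectory nor, since $T_J=0$, any observer. No actuator is now attacked, and \eqref{complete} implies \eqref{design}. Hence Theorem \ref{thm} applies.\hfill$\blacksquare$

\medskip
Corollary \ref{cor} gives \cite[Theorem 1]{YMKN}. The factor three already appears in the earlier proofs. The next example shows that it is a property of the estimator.

\medskip
\noindent\textbf{Example 1:}
Take $q=1$ and the scalar plant
\[
x^+=x+u+a_u,\qquad y=\begin{bmatrix}1&1&1\end{bmatrix}^{\top}x+a_y.
\]
Let $E_Jy_J$ be the average of the readings that $J$ retains. Then $P_J=0$, so \eqref{complete} holds with $T_J=0$, $L_J=0$, and any $N_J$. Fix $\lambda,\theta\in(0,1)$. Choose $N_{\{1\}}=-\lambda$, and $N_J=\lambda$ for the other five observers, so that \eqref{decay} holds with $c=1$.

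Let $e(0)=1$, and attack the first sensor only, with $a_{y1}(k)=4\theta\lambda^k$ for odd $k$ and $a_{y1}(k)=0$ for even $k$. Then $z_J(k)=N_J^k$. At odd times the scaled errors $(\hat{x}_J-x)/\lambda^k$ of the six observers are
\[
\begin{array}{ccc|ccc}
\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}\\\hline
-1&1+2\theta&1+2\theta&1&1&1+4\theta
\end{array}
\]
Hence $\pi_{\{1\}}=2\lambda^k$, while $\pi_{\{2\}}=\pi_{\{3\}}=2\theta\lambda^k$. The estimator selects $\{2\}$ or $\{3\}$, and $e(k)=(1+2\theta)\lambda^k$ for every odd $k$. Since $\theta$ can be arbitrarily close to $1$, no smaller number can replace $3$ in \eqref{bound} for all banks.

\section{Conclusion}

Both convergence theorems of \cite{YMKN} follow, under their original hypotheses, from the identity \eqref{clean} and the chain \eqref{chain}. One union of sets replaces the three counting lemmas, one exact formula replaces the separate error estimates, and a change of input replaces the second proof. The resulting bound is uniform over the admissible attacks, and its factor three is the best possible over all banks.

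\end{document}
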